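# POLYNOMIAL-TIME ALGORITHMS FOR APPROXIMATE SAMPLING AND COUNTING ON JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura and Tanaka (2007) showed that linear and separable-convex functions can be minimized over a finite jump system, given a membership oracle and one feasible point, in time polynomial in the dimension $n$ and in the logarithm of the coordinate range $\Phi$. We prove that the same input suffices for approximate counting and almost uniform sampling. For every finite jump system, our randomized algorithms estimate the number of points with relative error $\varepsilon$, and generate a point within total variation distance $\varepsilon$ of uniform, in time polynomial in $n$, $\log\Phi$, and $1/\varepsilon$. No parity assumption is made, and the system may omit integer points of its convex hull. The algorithms run a random walk with long steps on an expanding sequence of boxes. The analysis rests on a weighted Bochner inequality derived from the exchange axiom. As an application, the optimal solutions of each of the three problems treated by Shioura and Tanaka can be approximately counted and sampled in polynomial time.

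**Key words.** jump system, bisubmodular polyhedron, approximate counting, Markov chain, polynomial-time algorithm

**AMS subject classifications.** 68W20, 68W25, 90C27, 60J10

## 1. Introduction.

Jump systems, due to Bouchet and Cunningham [7], are sets of integer vectors that satisfy a two-step exchange axiom (see Section 2). They include the bases of matroids and of integral polymatroids, delta-matroids, the integer points of integral bisubmodular polyhedra, and the degree sequences of the subgraphs of a graph.

Let $J$ be a finite jump system in dimension $n$, each of whose coordinates varies by at most $\Phi$. Suppose that a membership oracle for $J$ and one point of $J$ are given. Shioura and Tanaka [23] replaced the pseudo-polynomial algorithms for convex optimization on $J$ by algorithms polynomial in $n$ and $\log\Phi$. We study two further problems in the same model:

- (Sample) generation of a point of $J$ whose distribution is within total variation distance $\varepsilon$ of uniform;
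- (Count) computation of a number that lies between $(1-\varepsilon)|J|$ and $(1+\varepsilon)|J|$ with probability at least $3/4$.

Our main result, Theorem 3.4, is that both can be solved for every finite jump system in time polynomial in $n$, $\log\Phi$, and $1/\varepsilon$.

### 1.1. Sampling and Counting on Jump Systems.

In the oracle model, exact counting needs exponentially many queries (Example 2.7), and approximate counting needs randomization even for matroids [5]. Anari, Liu, Oveis Gharan, and Vinzant [3] solved (Sample) and (Count) for the bases of a matroid. Rapid mixing is also known for certain measures on delta-matroids that come from stable polynomials or skew-symmetric matrices [1, 2]. Approximation schemes for the common bases of two matroids were recently given in [11, 19].

The closest earlier result is that of [20], which counts the common integer bases of two polymatroids, given by rank oracles, with capacities encoded in binary. In particular, it covers the jump systems that are integral base polyhedra. We know of no earlier algorithm for general jump systems that is polynomial in $n$ and $\log\Phi$.

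There are two difficulties. First, a walk with bounded steps needs time at least of order $\Phi$, and $J$ may be long in some directions and thin in others, on many scales at once. Second, $J$ may have *holes*, that is, it may omit integer points of its convex hull. The holes need not be periodic, and the local density of $J$ may vary by a factor exponential in $n$. One therefore cannot replace the long directions by the volume of a convex body, as is done for polymatroids in [20].

Our algorithms, presented in Section 3, do not examine this geometry. They use one random walk, which proposes sums of three long moves with lengths on random scales. The walk is run on $J$ intersected with a growing box. This reverses the domain reduction of [23], and it is the analogue of the sequence of bodies used for volume computation in [12].

In Section 3.3 we combine these algorithms with those of [23] to count and sample the minimizers of linear, separable-convex, and M-convex functions. We treat only uniform distributions. The exponents in our bounds are large and are not optimized.

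### 1.2. Analysis of the Random Walk.

The proofs are given in Section 4. The starting point is a discrete Bochner identity, a method developed for spectral gaps in [8] and used recently in [11]. We extend a function from $J$ to the points at distance one and two from $J$. The exchange axiom shows that the added points contribute with a favorable sign. At distance two this is the rank-two signature property underlying [3, 9].

To obtain the dependence on $\log\Phi$, we insert a log-concave weight, as in the Brascamp–Lieb inequality [10]. In the presence of holes, a general log-concave weight does not give a positive curvature term. We therefore partition the coordinates into classes, such that at most points all coordinates of a class see the same holes, and we use a weight that is a product over the classes. The exceptional points are controlled by an inequality for the boundary of a jump system (Lemmas 4.2 and 4.9).

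The outcome is a flow on the lattice that is bounded at the correct scale in every direction. We convert this flow into long steps and obtain a weak Poincaré inequality in the sense of [21].

## 2. Preliminaries on Jump Systems.

Let $V$ be a set with $n\ge1$ elements, let $\chi_v$ be the unit vector of $v\in V$, and put $N_1=\{\pm\chi_v\mid v\in V\}$. For $x\in\mathbb R^V$ and $Y\subseteq V$, put $x(Y)=\sum_{v\in Y}x(v)$. The vector $x|_Y$ agrees with $x$ on $Y$ and is zero elsewhere.

A vector $s\in N_1$ is an *$(x,y)$-increment* if $s\cdot(y-x)>0$. A nonempty set $J\subseteq\mathbb Z^V$ is a *jump system* if the following holds.

**(J-EXC)** Whenever $x,y\in J$ and $s$ is an $(x,y)$-increment with $x+s\notin J$, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in J$.

All jump systems in this paper are finite. Put $\Phi(J)=\max_{x,y\in J}\|x-y\|_\infty$, and let $\Phi\ge\max\{\Phi(J),2\}$ be an integer. Logarithms are to base two. An oracle call, an arithmetic operation, and a uniform choice from an integer interval each take unit time.

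The *roots* are the $2n^2$ vectors $\pm\chi_u$ and $\pm\chi_u\pm\chi_v$ $(u\ne v)$. Put $P=\operatorname{conv}(J)$. For a root $r$, define
$$W(r)=\max\{\lambda\ge0\mid \lambda r\in P-P\}.$$
An *$r$-line* is a set $z+\mathbb Zr$ with $z\in\mathbb Z^V$, and a *$v$-line* is a $\chi_v$-line. A $v$-line meeting $J$ has two *outer points*: one immediately before its first point in $J$, and one immediately after its last.

Two facts follow at once from (J-EXC).

**(F1)** Consecutive points of $J$ on a $v$-line are at distance at most two.

**(F2)** Any $x,y\in J$ are joined by a lattice path of length $\|x-y\|_1$ in which every edge has an endpoint in $J$.

We also use the following known results.

**PROPOSITION 2.1** ([7, 16, 17]). *Jump systems are preserved by translation, negation of a coordinate, nonempty intersection with an integer box, and deletion of a coordinate. They are also preserved by aggregation, which replaces two coordinates by their sum. A nonempty intersection of an integer box with the inverse image of a jump system under aggregations is a jump system.*

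**THEOREM 2.2** (greedy algorithm [7]). *If $\theta\cdot r\ne0$ for all roots $r$, then $\theta\cdot x$ has a unique minimizer on $J$. This minimizer depends only on the signs of the numbers $\theta\cdot r$.*

**THEOREM 2.3** ([17, Theorem 5.1]; see [23, Section 4.4.2]). *Let $a,b\in\mathbb Z^V$ satisfy $a(v)<b(v)$ for all $v$. If the real box between $a$ and $b$ meets $P$, then it meets $J$.*

**THEOREM 2.4** ([4, Corollary 4.2]). *If $x\in J$ does not minimize a separable-convex function on $J$, then some point $x+s+t\in J$ with $s,t\in N_1\cup\{\mathbf 0\}$ has a smaller value.*

**EXAMPLE 2.5.** Consider an undirected graph with integer edge capacities $c$. The vectors $x$ for which a $c$-capacitated perfect $x$-matching exists form a jump system containing $\mathbf0$ [23, Example 2.5]. Membership is decidable in polynomial time [22], so our algorithms apply with capacities encoded in binary. □

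**EXAMPLE 2.6.** The integer points of a bounded integral bisubmodular polyhedron form a jump system [7]. Given a value oracle for the bisubmodular function, a point is found greedily, and membership is decided by bisubmodular function minimization [13]. □

**EXAMPLE 2.7** (cf. [14]). In an integer box with more than one point, take all points with even coordinate sum and an arbitrary set of points with odd sum. This is a jump system, and its cardinality cannot be determined without querying every odd point. Direct products of such systems have irregular holes in many groups of coordinates at once. □

## 3. Polynomial-Time Algorithms for Sampling and Counting on Jump Systems.

### 3.1. A Random Walk with Long Steps.

One transition of the walk from $x\in J$ is as follows.

**PROCEDURE LONG_STEP**$(J,x)$

**Step 0:** With probability $1/2$, output $x$ and stop.

**Step 1:** Independently for $i=1,2,3$, choose uniformly a root $r_i$, an integer $j_i\in\{0,\dots,\lceil\log\Phi\rceil+4\}$, and then an integer $\alpha_i\in[-2^{j_i},2^{j_i}]$.

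**Step 2:** Put $y:=x+\alpha_1r_1+\alpha_2r_2+\alpha_3r_3$. Output $y$ if $y\in J$, and $x$ otherwise.

The transition matrix $p(x,y)$ is symmetric, so the uniform distribution is stationary.

**THEOREM 3.1.** *There is an absolute constant $c$ with the following property. Let $J$ be a finite jump system, and let $\beta\ge1$ and $0<\varepsilon\le1/2$. Suppose that the initial distribution gives each point probability at most $\beta/|J|$. Then, after at least $(n\beta\log\Phi/\varepsilon)^c$ transitions, the distribution of the walk is within total variation distance $\varepsilon$ of uniform.*

The proof occupies Sections 4.3–4.6. The next theorem, proved in Section 4.2, says that one long chord in a root direction forces the lines in that direction to be long on average.

**THEOREM 3.2.** *For a finite jump system $J$ and a root $r$ with $W(r)>0$, at most $24n^2|J|/W(r)$ of the $r$-lines meet $J$.*

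### 3.2. Domain Expansion.

Translate $J$ so that the given point is $\mathbf0$.

**ALGORITHM DOMAIN_EXPANSION**

**Step 0:** Compute $\Phi:=\max\{\Phi(J),2\}$ by [23, Theorem 3.3]. Put $x:=\mathbf0$ and $b_s:=0$ for all $s\in N_1$.

**Step 1:** If $b_s\ge\Phi$ for all $s$, output $x$ and stop. Otherwise take the first $s$, in a fixed order, with $b_s<\Phi$, and put
$$b_s:=b_s+\max\{1,\lfloor b_s/(48n^4)\rfloor\}.$$

**Step 2:** Put $J':=\{y\in J\mid t\cdot y\le b_t\ (t\in N_1)\}$. Replace $x$ by the result of $T$ transitions of LONG_STEP on $J'$. Go to Step 1.

The number $T$ is specified below. Let $\{\mathbf0\}=J^{(0)}\subseteq J^{(1)}\subseteq\dots\subseteq J^{(k)}=J$ be the successive jump systems. This sequence does not depend on the random choices, and $k=O(n^5\log\Phi)$.

**LEMMA 3.3.** *$|J^{(i-1)}|\ge|J^{(i)}|/(3n)$ for every $i$.*

*Proof.* Suppose that $b_s$ increases from $b$ to $b+j$ and that the two sets differ.

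Let $j=1$, and take $x\in J^{(i)}\setminus J^{(i-1)}$. By (J-EXC) for $x$, $\mathbf0$, and $-s$, we have $x-s+t\in J^{(i-1)}$ for some $t\in(N_1\cup\{\mathbf0\})\setminus\{s\}$. Hence $|J^{(i)}|\le(2n+1)|J^{(i-1)}|$.

Let $j\ge2$. Some $y\in J^{(i)}$ has $s\cdot y>b$. By Lemma 4.3 (i) below, applied to $J^{(i)}$, some root $r$ has $s\cdot r\ne0$ and $W(r)\ge b/n^2$. An $r$-line meets a level set of $s\cdot x$ at most once. By Theorem 3.2, the $j$ new levels contain at most $24n^4j|J^{(i)}|/b\le|J^{(i)}|/2$ points. □

**THEOREM 3.4.** *Let $J$ be a finite jump system, given by a membership oracle and one of its points, and let $0<\varepsilon\le1/2$. Then (Sample) and (Count) can be solved in time polynomial in $n$, $\log(\Phi(J)+2)$, and $1/\varepsilon$.*

*Proof.* By Lemma 3.3, the uniform distribution on $J^{(i-1)}$ is an admissible initial distribution on $J^{(i)}$ with $\beta=3n$. Choose $T$ from Theorem 3.1 with error $\varepsilon/k$. Transitions do not increase total variation distance, so the errors of the $k$ phases sum to at most $\varepsilon$. This solves (Sample). Stopping early gives a sampler for each $J^{(i)}$.

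For (Count) we use the product estimator of [15]. Each ratio $|J^{(i-1)}|/|J^{(i)}|$ is at least $1/(3n)$. By Hoeffding's inequality, polynomially many independent samples estimate it with additive error $\varepsilon/(12nk)$ and failure probability $1/(4k)$. The product of the reciprocals of these estimates has the required accuracy. □

### 3.3. Application to Optimal Solutions.

The three problems of [23] are the minimization of a linear function on a jump system, of a separable-convex function $\sum_vf_v(x(v))$ on a jump system, and of an M-convex function on a constant-parity jump system. A function $f:J\to\mathbb R$ is *M-convex* [18] if, for all $x,y\in J$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies $x+s+t,\ y-s-t\in J$ and
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

**THEOREM 3.5.** *For each of these problems, suppose that $J$ is given as in Theorem 3.4 and that function values can be evaluated and compared exactly. Then (Sample) and (Count) for the set of optimal solutions can be solved in time polynomial in $n$, $\log(\Phi(J)+2)$, and $1/\varepsilon$.*

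*Proof.* The algorithms of [23] find one optimal solution. Its value gives a membership oracle for the optimal set. It remains to check that this set is a jump system. For an M-convex function this follows from the displayed inequality.

For a separable-convex function, and hence for a linear one, assume $J\subseteq\{0,\dots,\Phi\}^V$. Write each coordinate as a sum of $\Phi$ binary coordinates. By Proposition 2.1 this gives a jump system $\hat J$ of $0/1$ vectors, which is used only in this proof. Give the $j$th copy of $v$ the weight $f_v(j)-f_v(j-1)$.

A nonempty set of $0/1$ vectors is a jump system exactly when all edges of its convex hull are parallel to roots [6]. The minimum-weight vectors of $\hat J$ are the vertices of a face, so they form a jump system. By the convexity of the $f_v$, its aggregation is the optimal set. □

## 4. Proofs.

### 4.1. Local Structure of Jump Systems.

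Let $J_k$ be the set of integer points at $\ell_1$-distance exactly $k$ from $J$, so that $J_0=J$. For $z\in J_k$ with $k=1,2$, put
$$N(z)=\{s\in N_1\mid z+s\in J_{k-1}\}.$$
For $z\in\mathbb Z^V$ and $s\in N_1$, put $\kappa(z;s)=1$ if $\{z,z+s\}$ meets $J$, and $\kappa(z;s)=0$ otherwise. For $s,t\in N_1$, define
$$\kappa(z;s,t)=\max\{\kappa(z;s),\ \kappa(z+t;s)\}. \tag{4.1}$$
This indicates whether $\{z,z+s,z+t,z+s+t\}$ meets $J$, and it is symmetric in $s$ and $t$. We allow $t=\pm s$.

**LEMMA 4.1.** *Let $z\in J_1\cup J_2$, and let real numbers $F_s$ $(s\in N_1)$ satisfy $\sum_{s\in N(z)}F_s=0$. Then $\sum_{s,t}\kappa(z;s,t)F_sF_t\le0$.*

*Proof.* First let $z\in J_1$. We claim that $\kappa(z;s,t)=1$ exactly when $s$ or $t$ is in $N(z)$. If this fails, then $z+s+t\in J$ for some $s,t\notin N(z)$. Take $e\in N(z)$. Then (J-EXC) for $z+e$, $z+s+t$, and $-e$ puts $z+s$ or $z+t$ in $J$, a contradiction. With $A=\sum_{s\in N(z)}F_s$, the quadratic form therefore equals $2A\sum_sF_s-A^2=0$.

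Now let $z\in J_2$. Then $\kappa(z;s,t)=1$ means that $z+s+t\in J$, and this implies $s,t\in N(z)$. Suppose that $z+s+t\in J$, and let $e\in N(z)$. We claim that $z+e+s$ or $z+e+t$ is in $J$. Choose $e'$ with $z+e+e'\in J$. If $e'\in\{s,t\}$, the claim is clear. Otherwise it follows from (J-EXC) for $z+e+e'$, $z+s+t$, and $-e'$, since neither $z+e$ nor $z$ is in $J$.

Thus the symmetric relation "$z+s+t\notin J$" on $N(z)$ is transitive. Its matrix $E$ consists of all-one diagonal blocks and zero rows, and so is positive semidefinite. The quadratic form equals $A^2-F^{\mathsf T}EF\le0$. □

For $z\in J_1$, put $\nu_z=\sum_{s\in N(z)}s$. By (F1), $\nu_z(v)$ is $+1$ at the lower outer point of a $v$-line, $-1$ at the upper outer point, and $0$ otherwise. The next lemma shows that $\nu_z$ is nearly an inward normal of $P$. Related sign vectors appear in [17].

**LEMMA 4.2.** *$\nu_z\cdot(y-z)\ge-n$ for all $z\in J_1$ and $y\in P$.*

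*Proof.* We may assume $\nu_z\neq\mathbf0$. After translation and reflection, $z=\mathbf0$ and
$$N(\mathbf0)=\{\chi_a\mid a\in A\}\cup\{\pm\chi_v\mid v\in Z\},$$
where $A\ne\emptyset$ and $A\cap Z=\emptyset$. Thus $\nu_z\cdot y=y(A)$. Put $\gamma(y)=y(A)+\sum_{v\in Z}|y(v)|$.

We use the following reduction twice. Suppose that $y\in J$ has $y(a)<0$ for some $a\in A$, and that $e\cdot y>0$ for some $e\in N(\mathbf0)$. Then (J-EXC) for $y$, $\chi_a$, and $-e$ gives $y'\in J$ with $\|y'\|_1<\|y\|_1$ and $\gamma(y')\le\gamma(y)$. If $e$ is supported in $A$, then also $y'(A)\le y(A)$.

**Claim:** $\gamma\ge1$ on $J$.

[Proof of Claim] Let $y$ be a counterexample of minimum $\ell_1$-norm. Some $e\in N(\mathbf0)$ has $e\cdot y>0$. Indeed, if $e_0\in N(\mathbf0)$ has $e_0\cdot y\le0$, then (J-EXC) for $e_0$, $y$, and $-e_0$ supplies such an $e$. Since $\gamma(y)\le0$, some $a\in A$ has $y(a)<0$. The reduction contradicts minimality. [End of Claim]

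Suppose now that some $y\in J$ has $y(A)\le-n$, and take one of minimum norm. By the reduction, $y(a)\le0$ for all $a\in A$. By the claim, some $v\in Z$ has $|y(v)|\ge2$, and we may assume $y(v)\ge2$.

Start from $x=-\chi_v\in J$. We maintain that $\gamma(x)=1$, that $x(v)=-1$, and that every other coordinate of $x$ lies between those of $\mathbf0$ and $y$. If $x(a)>y(a)$ for some $a\in A$, then $x-\chi_a\notin J$ by the claim. Hence $x-\chi_a+t\in J$ for an increment $t$ toward $y$, and $t$ must raise $\gamma$. Increments in $A\cup\{v\}$ lower $\gamma$, so $t$ lies outside these coordinates. Replace $x$ by $x-\chi_a+t$.

Eventually $x(A)=y(A)$ and $\|x\|_1<\|y\|_1$, a contradiction. □

**LEMMA 4.3.** (i) *For $x,y\in P$, we have $y-x=\sum_r\lambda_rr$ with $|\lambda_r|\le W(r)$. The sum runs over $n^2$ roots, one from each pair $\pm r$.*

(ii) *Let $Y\subseteq V$ and $\rho\ge0$. Suppose that $W(r)\le\rho$ for every root whose support meets both $Y$ and $V\setminus Y$. Then, for $\nu\in\{0,\pm1\}^V$,*
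$$\min_{x\in P}\nu\cdot x\le\min_{x\in P}\nu|_Y\cdot x+\min_{x\in P}\nu|_{V\setminus Y}\cdot x+n^2\rho.$$

*Proof.* Move a linear objective along a segment that crosses the hyperplanes $r^\perp$ one at a time. Each is crossed at most once. By Theorem 2.2, the minimizer changes only at a crossing. At a crossing of $r^\perp$, the old and new minimizers are both optimal on a relatively open subset of $r^\perp$. Their difference is therefore $\lambda r$, and $|\lambda|\le W(r)$. This proves (i) for vertices, and the general case follows by convexity.

For (ii), take a generic $\theta$ near $\nu$ and the objectives $\theta|_Y+\lambda\theta|_{V\setminus Y}$ with $\lambda>0$. The minimizer for small $\lambda$ minimizes $\nu|_Y$, and the minimizer for large $\lambda$ minimizes $\nu|_{V\setminus Y}$. Only hyperplanes of roots meeting both $Y$ and $V\setminus Y$ are crossed. Each crossing changes the value of $\nu|_{V\setminus Y}$ by at most $\rho$. □

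### 4.2. Counting Lines.

On a $v$-line meeting $J$, the edges with $\kappa=1$ form the path between the two outer points. Hence every function $G$ on $J\cup J_1$ satisfies
$$\sum_{z\in J_1}\nu_z(v)G(z)=\sum_z\kappa(z;\chi_v)\{G(z)-G(z+\chi_v)\}. \tag{4.2}$$

*Proof of Theorem 3.2.* Fix $y\in P$. Taking $G(z)=y(v)-z(v)$ and summing over $v$ gives $\sum_{z\in J_1}\nu_z\cdot(y-z)\le2n|J|$. Since $|J_1|\le2n|J|$, Lemma 4.2 yields $\sum_z|\nu_z\cdot(y-z)|\le6n^2|J|$. Applying this to two points of $P$ that differ by $W(r)r$, we obtain
$$W(r)\sum_{z\in J_1}|\nu_z\cdot r|\le12n^2|J|. \tag{4.3}$$
It remains to bound the number of $r$-lines meeting $J$ by $2\sum_z|\nu_z\cdot r|$. This is clear for $r=\pm\chi_v$. By reflection we may assume $r=\chi_u-\chi_v$, and we treat each plane parallel to $\chi_u,\chi_v$ separately.

In such a plane, the $r$-lines are the level sets of $x(u)+x(v)$. Apply Theorem 2.4 to the points of $J$ in the plane. It gives a chain $c_1\le\dots\le c_k$ of distinct points of $J$ that leads from the lowest level to the highest and rises by at most two levels per step. So fewer than $2k$ of the $r$-lines in the plane meet $J$.

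Let $G$ be the indicator function of the points $z$ of the plane with $z(u)\ge c_i(u)$ and $z(v)\le c_i(v)$ for some $i$. Write $z^-$ and $z^+$ for the lower and upper outer points of a line. Then
$$-\sum_zG(z)\,\nu_z\cdot r=\sum_{u\text{-lines}}\{G(z^+)-G(z^-)\}+\sum_{v\text{-lines}}\{G(z^-)-G(z^+)\}.$$
Every term on the right is nonnegative. Since the $c_i$ form a chain, the term of a line through some $c_i$ equals one. There are at least $k$ such lines, so $\sum_z|\nu_z\cdot r|\ge k$ in this plane. □

**LEMMA 4.4.** *Let $q\in V$, $W=W(\chi_q)>0$, and $k\ge1$. The number of $q$-lines containing between one and $k$ points of $J$ is $O(n^9k|J|/W^2)$.*

*Proof.* Let $J'$ be obtained by deleting coordinate $q$. By Theorem 3.2, $|J'|\le24n^2|J|/W$. We may therefore assume $W>4(n+k)$.

Take a line as in the statement. Its outer points $z^\pm$ are at distance at most $2k$. The vector $\theta=\nu_{z^-}+\nu_{z^+}$ has $\theta(q)=0$, and Lemma 4.2 gives
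$$\theta\cdot(y-z^-)\ge-2n-2k\qquad(y\in P).$$
Choose $y$ with $y,\ y+W\chi_q\in P$. Apply Lemma 4.2 to the pairs $(z^-,y)$ and $(z^+,y+W\chi_q)$. This gives $\theta\cdot(y-z^-)\ge W-2n-2k\ge W/2$.

By Lemma 4.3 (i) for $J'$, some root $r$ has $\theta\cdot r\le-1$ and $W'(r)\ge W/(8n^2)$, where $W'$ refers to $J'$. Let $x'\in J'$ be the image of our line. Then $x'+jr\notin J'$ for $j>2n+2k$. So $x'$ is one of the last $2n+2k+1$ points of $J'$ on its $r$-line. Apply Theorem 3.2 to $J'$ and sum over the possible roots $r$. There are $O(n^7k|J'|/W)$ such points $x'$. □

### 4.3. Reduction to a Variance Inequality.

A *section* is a nonempty set $\Sigma$ obtained from $J$ by fixing the coordinates outside a set $Y$ with $1\le|Y|\le3$. For $f:J\to\mathbb R$, let $\bar f(X)$ be the mean of $f$ on $X\cap J$, or zero if this set is empty. Put
$$\mathcal V(f)=\sum_Y\sum_\Sigma\sum_{x\in\Sigma}(f(x)-\bar f(\Sigma))^2.$$

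**THEOREM 4.5.** *There are absolute constants $c_1$ and $m_0$ such that, for $m\ge\max\{m_0,n,\log\Phi\}$, every $f:J\to[-1,1]$ satisfies*
$$\sum_{x\in J}(f(x)-\bar f(J))^2\le m^{c_1}\mathcal V(f)+10|J|/m.$$

The proof is given in Sections 4.4–4.6.

*Proof of Theorem 3.1.* We first show the following. If $\Sigma$ is a jump system in dimension $d\le3$ and $x,y\in\Sigma$, then $y-x=\sum_{i=1}^d\alpha_ir_i$ for roots $r_i$ and integers $\alpha_i$ with
$$|\alpha_i|\le2^{i-1}\|y-x\|_1,\qquad\prod_i(1+|\alpha_i|)=O(|\Sigma|).$$
We use induction on $d$, the case $d=0$ being trivial. Let $r_d$ maximize $W$, computed for $\Sigma$. By Lemma 4.3 (i), $\|y-x\|_1=O(W(r_d))$.

The quotient map by $\mathbb Zr_d$ is a deletion or, up to reflection, an aggregation. It does not increase the $\ell_1$-norm. It maps $\Sigma$ to a jump system with $O(|\Sigma|/(1+W(r_d)))$ points, by Theorem 3.2. Apply the induction hypothesis to the image, and lift the roots obtained to roots. The remainder is $\alpha_dr_d$ with $|\alpha_d|\le\|y-x\|_1+\sum_{i<d}|\alpha_i|$. Both bounds follow.

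For two points of a section, these coefficients are at most $12\Phi$ in absolute value. LONG_STEP chooses such an integer $\alpha$ with probability $\Omega(1/((1+|\alpha|)\log\Phi))$. Hence $p(x,y)=\Omega(1/(n^6|\Sigma|\log^3\Phi))$ for $x,y\in\Sigma$, and
$$\mathcal V(f)\le O(n^9\log^3\Phi)\sum_{x,y}p(x,y)(f(x)-f(y))^2.$$

Let $f_t(x)$ be $|J|/\beta$ times the probability of being at $x$ at time $t$. Then $0\le f_t\le1$. Let $\sigma_t$ be the variance of $f_t$ under the uniform distribution. The matrix $p$ is symmetric with eigenvalues in $[0,1]$. So Theorem 4.5 gives, for an absolute constant $c_2$,
$$\sigma_t-\sigma_{t+1}\ge\frac1{2|J|}\sum_{x,y}p(x,y)(f_t(x)-f_t(y))^2\ge m^{-c_2}(\sigma_t-10/m).$$
Thus $\sigma_t\le11/m$ for $t\ge m^{c_2+1}$. The total variation distance is at most $\beta\sqrt{\sigma_t}$. Take $m=\max\{m_0,n,\log\Phi,11\beta^2/\varepsilon^2\}$. □

### 4.4. Classes, Blocks, and a Convex Weight.

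Fix $m$ and $f$ as in Theorem 4.5, and write $\mathcal V=\mathcal V(f)$. Put
$$\delta=\frac1{48n^4m},\qquad\Lambda=\frac{5n^2}\delta,\qquad L=m^{c_3}.$$

**Convention.** The letter $K$ denotes a power of $m$ with an absolute exponent. The exponent may change between occurrences, but it *never depends on $c_3$*. The constant $c_3$ is chosen large compared with all these exponents, and $m_0$ is chosen last.

**Classes.** For $s\in N_1$, put $R(s)=\max\{1,W(s)\}$. Form a graph on $N_1$ by joining $s$ and $t\ne\pm s$ when
$$W(s-t)>L\min\{R(s),R(t)\}.$$
The function $1/W$ is the gauge of $P-P$, and so is subadditive. Hence $|1/R(s)-1/R(t)|\le1/W(s-t)$. The values of $R$ at the ends of an edge thus differ by a factor of at most $(1-1/L)^{-1}$. On a component they differ by a factor of at most two.

Let $R$ be the largest value on a component. Every edge of that component has $1/W(s-t)<2/(LR)$. If the component contained both $s$ and $-s$, subadditivity would give $W(s)>LR/(2n)>R$, which is impossible. After reflections, the components are therefore the sets $\{\chi_v\mid v\in B\}$ and their negatives, where the sets $B$ partition $V$.

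We call the sets $B$ *classes*. The roots $\chi_u-\chi_v$ with $u,v\in B$ are the *inner roots* of $B$. Put $R_B=\max_{v\in B}R(\chi_v)$ and $\rho_B=LR_B$. Then
$$\begin{aligned}
&W(\chi_v)\le R_B\le2\max\{1,W(\chi_v)\}&&(v\in B),\\
&W(r)\ge\rho_B/(2n)&&(r\text{ an inner root of }B),\\
&W(r)\le\rho_B&&(r\text{ any other root whose support meets }B).
\end{aligned}\tag{4.4}$$

**Blocks.** Join $u,v\in B$ when $W(\chi_u-\chi_v)>\Lambda\rho_B$. The components of this graph are the *blocks* of $B$. Any two elements of a block satisfy $W(\chi_u-\chi_v)\ge\Lambda\rho_B/n$. Fix a representative $q(C)$ of each block $C$.

**A norm.** The *atoms* of $B$ are the vectors $\pm\rho_B\chi_v$ for $v\in B$, and $W(r)r$ for the inner roots $r$ of $B$. Let $\|\cdot\|$, without a subscript, be the norm on $\mathbb R^V$ whose unit ball is the convex hull of all atoms. Thus $\|\xi\|=\sum_B\|\xi|_B\|$.

**LEMMA 4.6.** *Let $C$ be a block of a class $B$, and let $\xi\in\mathbb R^V$.*

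(i) *$\|\chi_v\|\le1/\rho_B\le1/L$ for $v\in B$, and $\|r\|\le1/W(r)$ for inner roots $r$. Also $\|y-x\|\le2n^2$ for $x,y\in P$.*

(ii) *$\|\xi|_C\|\le\Lambda\|\xi\|$.*

(iii) *Suppose that $\theta$ is supported on $C$, and that*
$$|\theta(v)|\le\gamma/\rho_B,\qquad|\theta(u)-\theta(v)|\le\gamma/W(\chi_u-\chi_v)$$
*for all $v\in C$ and all $u\in C\setminus\{v\}$. Then $|\theta\cdot\xi|\le\Lambda\gamma\|\xi\|$. In particular, $|\xi(C)|\le\Lambda\rho_B\|\xi\|$.*

*Proof.* Part (i) follows from the definition, Lemma 4.3 (i), and (4.4). It suffices to check (ii) and (iii) on atoms. There they hold because an inner root with exactly one end in $C$ has $W(r)\le\Lambda\rho_B$. □

An integer point $z$ is *regular on* $Y\subseteq V$ if each of $\kappa(z;\chi_v)$ and $\kappa(z;-\chi_v)$ is independent of $v\in Y$.

**LEMMA 4.7.** *Suppose that $z$ is not regular on $\{u,v\}$. Then there is $x\in J$ with $x-z\in\{\pm\chi_u,\pm\chi_v\}$ such that the $u$-line or the $v$-line through $x$ has an outer point $z'$ with $\nu_{z'}\cdot(\chi_u-\chi_v)\ne0$.*

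*Proof.* For some $s,s'$ with $\{s,s'\}=\pm\{\chi_u,\chi_v\}$, we have $x=z+s\in J$, while $z\notin J$ and $z+s'\notin J$. Let $z'=x+js'$, with $j\ge1$, be the outer point in direction $s'$. Then $\nu_{z'}\cdot s'=-1$.

If $z'-s$ were in $J$, then (J-EXC) for $x$, $z'-s$, and $-s$ would give $z+s'\in J$. Hence $z'-s\notin J$, and $\nu_{z'}\cdot s\ge0$. □

**LEMMA 4.8.** *There is a smooth convex function $\Psi(x)=\sum_B\Psi_B(x|_B)\ge0$ with the following properties.*

(i) *$\nabla^2\Psi(x)[\xi,\xi]\ge\|\xi\|^2/K$. Within distance one of $P$, the first three derivatives of $\Psi$ are bounded by $K$. Distances and derivatives are measured in $\|\cdot\|$.*

(ii) *$\Psi\le1$ on a set $J^\circ\subseteq J$ with $|J\setminus J^\circ|\le|J|/m$.*

(iii) *Every integer point $z$ with $\Psi(z)\le2m^4$ is regular on every block.*

*Proof.* Let $J^\circ$ consist of the $x\in J$ such that $x+\delta W(r)r\in P$ for all inner roots $r$. For a given $r$, at most $\delta W(r)+1$ points of $J$ on each $r$-line violate this condition. By Theorem 3.2 and (4.4),
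$$|J\setminus J^\circ|\le24n^4(\delta+2n/L)|J|\le|J|/m.$$

Put $Q_B=\operatorname{conv}\{x|_B: x\in J^\circ\}$ and $\eta=\delta/6$. By John's theorem, $\mathbb R^B$ has a Euclidean norm with $|\xi|_B\le\|\xi\|\le\sqrt n\,|\xi|_B$.

Let $\psi_B$ be the convolution of the convex $1$-Lipschitz function $\max\{0,\operatorname{dist}(\cdot,Q_B)-\eta\}$ with a smooth probability density supported in $\{\|\xi\|\le\eta\}$. For the density, take a product of copies of a fixed bump function, scaled to $[-\eta/n,\eta/n]$, in orthonormal coordinates. Then $\psi_B$ is convex, vanishes on $Q_B$, and is at least $\operatorname{dist}(\cdot,Q_B)-2\eta$. Its first three derivatives are bounded by $K$.

Fix $x_0\in J$, and define
$$\Psi_B(\xi)=\frac{3m^4}\eta\,\psi_B(\xi)+\frac{\bigl|\xi-x_0|_B\bigr|_B^2}{4n^4}.$$
Properties (i) and (ii) follow from Lemma 4.6 (i).

For (iii), suppose that $z$ is not regular on some block of $B$. Then it is not regular on some pair $\{u,v\}\subseteq B$ with $W(\chi_u-\chi_v)>\Lambda\rho_B$. Take $x$ and $z'$ from Lemma 4.7, and put
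$$\nu=\nu_{z'},\qquad\mu=\min_{y\in P}\nu|_B\cdot y,\qquad\omega=\max_r W(r)\,\nu\cdot r,$$
where $r$ runs over the inner roots of $B$. Then $\omega>\Lambda\rho_B$, and so $\omega$ is the dual norm of $\nu|_B$. By the definition of $J^\circ$, every $y\in Q_B$ satisfies $\nu|_B\cdot y\ge\mu+\delta\omega$.

On the other hand, $\nu\cdot z'\le\min_{y\in P}\nu\cdot y+n$ by Lemma 4.2. The point $z'$ agrees with $x\in J$ outside $B$. So Lemma 4.3 (ii) and (4.4) give $\nu|_B\cdot z'\le\mu+n^2\rho_B+n$. Since $\|z-z'\|_1\le R_B+2$, we get $\nu|_B\cdot z\le\mu+2n^2\rho_B$.

It follows that $\operatorname{dist}(z|_B,Q_B)\ge\delta-2n^2/\Lambda\ge3\eta$. Hence $\Psi(z)\ge3m^4$. □

Put $w=e^{-\Psi}\le1$. Call $z\in J\cup J_1\cup J_2$ *central* if $\Psi(z)\le m^4$. Lemma 4.8 has two consequences that we use without further mention. Within $\|\cdot\|$-distance $K/L$ of a point of $J\cup J_1\cup J_2$, the value of $w$ changes by a factor of at most two. All integer points within distance $K/L$ of a central point are regular on every block.

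### 4.5. A Weighted Bochner Inequality.

Write $\rho_s=\rho_B$ for $s=\pm\chi_v$ with $v\in B$. For a function $\phi$, put
$$D_s(z)=\rho_s^2\{\phi(z+s)-\phi(z)\},\qquad F_s(z)=w(z+s/2)D_s(z).$$
Any $\phi:J\to\mathbb R$ extends uniquely, first to $J_1$ and then to $J_2$, so that
$$\sum_{s\in N(z)}F_s(z)=0\qquad(z\in J_1\cup J_2). \tag{4.5}$$
Each new value is a convex combination of earlier values. Below, terms with a coefficient $\kappa=0$ are omitted, so only these values of $\phi$ are needed.

For $x\in J$, put $\mathcal L\phi(x)=w(x)^{-1}\sum_sF_s(x)$. This is a nonnegative combination of the differences $\phi(y)-\phi(x)$ with $y\in J$. Put $\tau=2^{m^3}$. By the maximum principle, the equation
$$\phi/\tau-\mathcal L\phi=f$$
has a unique solution, and it satisfies $|\phi|\le\tau$. Fix this solution, and put $g=-\mathcal L\phi=f-\phi/\tau$. Then $|g|\le2$.

In the sums below, the term belonging to $z$ is at most $2^{O(m^3)}w(z)$ in absolute value, and there are $2^{O(m^2)}$ terms. So *the noncentral points contribute at most $2^{-m}\le1/L$ to each sum*.

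Define
$$H(z)=\sum_{s,t}\kappa(z;s,t)\,\rho_s^2\rho_t^2\,\{\phi(z)-\phi(z+s)-\phi(z+t)+\phi(z+s+t)\}^2.$$
If $\kappa(z;s,t)=1$, then
$$|D_s(z+t)-D_s(z)|\le(\rho_s/\rho_t)\sqrt{H(z)}. \tag{4.6}$$
For $t=-s$, this reads $|D_s(z)+D_{-s}(z)|\le\sqrt{H(z)}$.

A *signed block* is a set $S=\{\chi_v\mid v\in C\}$ or $S=\{-\chi_v\mid v\in C\}$, where $C$ is a block. It is *active* at $z$ if, for some $t$, we have $\kappa(z;s,t)=1$ for all $s\in S$. At points of $J\cup J_1$, every signed block is active. Put
$$d_S(z)=\sum_{s\in S}D_s(z)\,s,\qquad U(z)=\sum_{S\text{ active}}\|d_S(z)\|^2,$$
$$\mathcal U=\sum_zw(z)U(z),\qquad\mathcal H=\sum_zw(z)H(z).$$
By (4.6) and Lemma 4.6 (i),
$$\bigl|\sqrt{U(z+t)}-\sqrt{U(z)}\bigr|\le K\sqrt{H(z)}/\rho_t\qquad\text{if }\kappa(z;t)=1. \tag{4.7}$$
Moreover, if $x\in J$ and $\|z-x\|_1\le2$, then
$$U(z)\le KU(x)+KL^{-2}\sum_{\|y-x\|_1\le4}H(y). \tag{4.8}$$
To see this, treat each active $S$ separately. If $z\in J_2$, use (4.6) to pass to $z+t\in J_1$, where $t$ is as in the definition of active. From a point of $J_1$, pass to a neighbor in $J$. Then follow the path (F2) to $x$, using (4.7).

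**LEMMA 4.9.** *Every root $r$ satisfies*
$$W(r)\sum_{z\in J_1}w(z)U(z)\,|\nu_z\cdot r|\le K(\mathcal U+\mathcal H+1).$$

*Proof.* Fix $y\in P$. For each block $C$, contained in a class $B$, apply (4.2) with $v=q(C)$ and
$$G(z)=w(z)U(z)\{y(C)-z(C)\}.$$
By Lemma 4.6, $|y(C)-z(C)|\le K\rho_B$. Along an edge in direction $\chi_v$, this factor changes by one, and $w$ changes by at most $Kw(z)/\rho_B$. Together with (4.7), this gives
$$|G(z)-G(z+\chi_v)|\le Kw(z)\{U(z)+H(z)\}.$$
If $z$ is central, then $\nu_z$ is constant on each block. Summing over $C$ therefore yields
$$\sum_{z\in J_1}w(z)U(z)\,\nu_z\cdot(y-z)\le K(\mathcal U+\mathcal H+1).$$
By Lemma 4.2, a bound of the same form holds with $|\nu_z\cdot(y-z)|$. Conclude as for (4.3). □

**LEMMA 4.10.** *$\mathcal U+\mathcal H\le K|J|$.*

*Proof.* For $z\in J$, all $\kappa(z;s,t)$ equal one. By Lemma 4.1 and (4.5),
$$4|J|\ge\sum_{x\in J}w(x)g(x)^2\ge\sum_z\frac1{w(z)}\sum_{s,t}\kappa(z;s,t)F_s(z)F_t(z). \tag{4.9}$$
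For $a,b\in\mathbb R^V$, put
$$M_z(a,b)=\frac{w(z+a/2)\,w(z+b/2)}{w(z)}-w\Bigl(z+\frac{a+b}2\Bigr).$$
Since $w$ is a product over the classes, $M_z(s,t)=0$ when $s$ and $t$ are supported in different classes. So the right side of (4.9) equals $I+\sum_z\sum_BE_B(z)$, where
$$I=\sum_{z,s,t}\kappa(z;s,t)\,w\Bigl(z+\frac{s+t}2\Bigr)D_s(z)D_t(z),$$
$$E_B(z)=\sum_{s,t\text{ supported in }B}\kappa(z;s,t)\,M_z(s,t)\,D_s(z)D_t(z).$$

*The term $I$.* The commuting involutions $(z,s,t)\mapsto(z+s,-s,t)$ and $(z,s,t)\mapsto(z+t,s,-t)$ preserve $\kappa$ and the point $z+(s+t)/2$. The four corresponding products $D_sD_t$ sum to
$$\rho_s^2\rho_t^2\{\phi(z)-\phi(z+s)-\phi(z+t)+\phi(z+s+t)\}^2.$$
Averaging over these involutions gives $I\ge\mathcal H/8$.

*Replacing $M_z$ by the Hessian.* Let $S$ and $T$ be signed blocks of $B$ that are active at $z$. We claim that
$$\Bigl|\sum_{s\in S,\,t\in T}M_z(s,t)D_sD_t-\frac{w(z)}4\nabla^2\Psi(z)[d_S,d_T]\Bigr|\le\frac KL\,w(z)\,\|d_S\|\,\|d_T\|. \tag{4.10}$$
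Let $\sigma$ and $\sigma'$ be the signs of $S$ and $T$. Define a bilinear form $\mathcal B$ on $\mathbb R^B$ by $\mathcal B[\sigma\chi_u,\sigma'\chi_v]=M_z(\sigma\chi_u,\sigma'\chi_v)$. The sum in (4.10) is $\mathcal B[d_S,d_T]$, so it suffices to compare the two forms on pairs of atoms.

Up to scalar factors, such a pair is $(a-a',b-b')$, where $a,a'$ belong to $\{\mathbf0\}\cup\{\sigma\chi_v\mid v\in B\}$ and $b,b'$ belong to the corresponding set for $\sigma'$. Since $M_z$ vanishes when either argument is zero,
$$\mathcal B[a-a',b-b']=M_z(a,b)-M_z(a',b)-M_z(a,b')+M_z(a',b').$$
This is an average of mixed second derivatives of $M_z$, applied to $(a-a',b-b')$, at arguments of norm at most $1/L$. At the origin the mixed derivative equals $\frac14w(z)\nabla^2\Psi(z)$. By Lemma 4.8 (i), it varies by at most $Kw(z)/L$ over these arguments. This proves (4.10).

Suppose that $z\in J$ or that $z$ is central. By (4.1), $\kappa(z;s,t)$ has a constant value $\kappa_{ST}$ on each $S\times T$. If $\kappa_{ST}=1$, then both $S$ and $T$ are active. Hence
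$$E_B(z)\ge\frac{w(z)}4\sum_{S,T}\kappa_{ST}\nabla^2\Psi(z)[d_S,d_T]-\frac KL\,w(z)U(z). \tag{4.11}$$
Let $d^+$ and $d^-$ be the sums of the $d_S$ over the positive and the negative signed blocks of $B$, respectively. If $\kappa(z;\chi_v,-\chi_v)=1$ for all $v\in B$, then (4.6) gives
$$\|d^+-d^-\|\le K\sqrt{H(z)}/L. \tag{4.12}$$

[Case 1: $z\in J$.] The sum in (4.11) equals $\nabla^2\Psi(z)[d^++d^-,d^++d^-]$, which is at least $\|d^++d^-\|^2/K$. By (4.12) and Lemma 4.6 (ii),
$$\sum_BE_B(z)\ge\frac1K\,w(z)U(z)-\frac KL\,w(z)\{U(z)+H(z)\}.$$

[Case 2: $z\notin J$ is central, and $z$ and all its neighbors are regular on $B$.] By (4.1), $\kappa_{ST}$ depends only on the signs of $S$ and $T$. The terms with equal signs have a nonnegative sum, by convexity. The terms with opposite signs are either all absent, or have the sum
$$2\nabla^2\Psi(z)[d^+,d^-]\ge-\tfrac12\nabla^2\Psi(z)[d^+-d^-,d^+-d^-].$$
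By (4.12), $E_B(z)\ge-(K/L)\,w(z)\{U(z)+H(z)\}$.

[Case 3: $z$ is any other central point.] Here (4.11) gives $E_B(z)\ge-Kw(z)U(z)$. We bound the total of $w(z)U(z)$ over these points.

By Lemma 4.7, $z$ is within $\ell_1$-distance two of a point $x\in J$ on a $v$-line $\ell$, with $v\in B$. This line has an outer point $z'$ with $\nu_{z'}\cdot r\ne0$ for an inner root $r$ of $B$. Each $x$ serves at most $K$ points $z$. The outer points of $\ell$ are at distance at most $R_B+2$. So (4.7) and the Cauchy–Schwarz inequality give
$$\sum_{x\in\ell\cap J}U(x)\le KR_B\,U(z')+KL^{-2}\sum_{y\in\ell}H(y).$$
By (4.8), the total is therefore at most
$$KR_B\sum_{r}\sum_{z'\in J_1}w(z')U(z')\,|\nu_{z'}\cdot r|+K\mathcal H/L^2,$$
where $r$ runs over the inner roots of $B$. These roots have $W(r)\ge LR_B/(2n)$. By Lemma 4.9, the total is at most $(K/L)(\mathcal U+\mathcal H+1)$.

Inserting the three cases into (4.9), we obtain
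$$4|J|\ge\frac{\mathcal H}8+\frac1K\sum_{x\in J}w(x)U(x)-\frac KL(\mathcal U+\mathcal H+1).$$
By (4.8), $\mathcal U\le K\sum_{x\in J}w(x)U(x)+K\mathcal H/L^2$. None of the factors $K$ depends on $L$. For $c_3$ large, the negative terms in $\mathcal U$ and $\mathcal H$ are therefore absorbed by the positive ones. □

**LEMMA 4.11.** *$\sum_{x\in J}(f(x)-\bar f(J))^2\le6\sum_{x\in J}w(x)f(x)g(x)+5|J|/m$.*

*Proof.* Let $x,y\in J^\circ$, and divide the segment between them into $\Phi$ equal parts. By Theorem 2.3, each division point is within $\ell_\infty$-distance one of $J$. By (F2), there is a lattice path from $x$ to $y$ of length at most $3n\Phi$ whose edges meet $J$ and which stays within $\ell_\infty$-distance two of the segment.

By Lemma 4.8 and convexity, $\Psi\le2$ on this path. So $U\le K|J|$ there, by Lemma 4.10. All entries of atoms are at most $L\Phi$ in absolute value. Hence each edge of the path changes $\phi$ by at most $L\Phi\sqrt{K|J|}$, and $|\phi(x)-\phi(y)|\le2^{O(m^2)}$.

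Thus some $a\in[-1,1]$ satisfies $|\phi/\tau-a|\le1/m$ on $J^\circ$. Since $f=g+\phi/\tau$ and $w\ge1/e$ on $J^\circ$,
$$\sum_J(f-a)^2\le\sum_{J^\circ}(2g^2+2/m^2)+4|J|/m\le6\sum_Jwg^2+5|J|/m.$$
Finally, (4.5) and summation by parts give
$$\sum_Jw\phi g=\frac12\sum_{z,s}\kappa(z;s)F_s(z)\{\phi(z+s)-\phi(z)\}\ge0.$$
Hence $\sum_Jwg^2\le\sum_Jwfg$. □

### 4.6. From the Flow to Long Steps.

**LEMMA 4.12.** *$\sum_{x\in J}w(x)f(x)g(x)\le KL^3\sqrt{|J|\,\mathcal V}+K|J|/L$.*

*Proof.* For a coordinate line $\ell$ meeting $J$, write $|\ell|=|\ell\cap J|$. The *span* of $\ell$ consists of its outer points and all integer points between them. By (F1), the span has at most $3|\ell|$ points. Call $\ell$ *central* if its span contains a central point. If a section $\Sigma$ is partitioned by parallel lines $\ell$, then
$$\sum_\ell|\ell|\,(\bar f(\ell)-\bar f(\Sigma))^2\le\sum_{x\in\Sigma}(f(x)-\bar f(\Sigma))^2. \tag{4.13}$$

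**Part 1: smoothing within a block.** Let $C$ be a block of a class $B$, put $q=q(C)$, and let $\ell_C(z)$ be the $q$-line through $z$. Choose one root $r=\chi_u-\chi_v$ for each pair $\{u,v\}\subseteq C$, and put $k_r=\lceil W(r)/L\rceil$. A *shift* is a vector $\sum_r\alpha_rr$ with integers $|\alpha_r|\le k_r+1$. Every shift has norm at most $K/L$.

If $z$, $z+\chi_u$, and $z+r$ are regular on $C$, then
$$\kappa(z;\chi_q)=\kappa(z;\chi_u)=\kappa(z+\chi_u;-\chi_u)=\kappa(z+\chi_u;-\chi_v)=\kappa(z+r;\chi_v)=\kappa(z+r;\chi_q).$$
Apply this one root at a time, to the edges of a span and to one further edge at each end. We find that, for a central $q$-line $\ell$ and a shift $\zeta$, the span of $\ell+\zeta$ is the translate of the span of $\ell$. In particular, $|\ell|\le3|\ell+\zeta|$.

Suppose that two shifts $\zeta,\zeta'$ differ by a multiple of $\chi_u-\chi_v$. Then the points of $J$ on $\ell+\zeta$ and $\ell+\zeta'$ lie in one section with free coordinates $\{q,u,v\}$. By (4.13),
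$$\sum_{\ell\text{ central}}|\ell|\,\{\bar f(\ell+\zeta)-\bar f(\ell+\zeta')\}^2\le12\,\mathcal V. \tag{4.14}$$

Let $\xi=\sum_r\xi_rr$, where the $\xi_r$ are independent and uniform on $\{0,\dots,k_r-1\}$. For every $q$-line $\ell$, put
$$f_C(\ell)=\mathbb E\,\bar f(\ell+\xi),\qquad\Gamma(\ell)=\max_{u\ne v\in C}W(\chi_u-\chi_v)\,|f_C(\ell+\chi_u)-f_C(\ell+\chi_v)|,$$
with $\Gamma=0$ if $|C|=1$. Write $f_C(z)$ for $f_C(\ell_C(z))$. Then
$$\sum_{\ell\text{ central}}|\ell|\,\{f_C(\ell)-\bar f(\ell)\}^2\le K\mathcal V,\qquad\sum_{\ell\text{ central}}|\ell|\,\Gamma(\ell)^2\le KL^2\mathcal V. \tag{4.15}$$
The first bound follows from (4.14) by adding the terms of $\xi$ one at a time. For the second, put $\zeta=\chi_v-\chi_q+\xi-\xi_rr$. The average over $\xi_r$ telescopes to
$$f_C(\ell+\chi_u)-f_C(\ell+\chi_v)=k_r^{-1}\,\mathbb E\{\bar f(\ell+\zeta+k_rr)-\bar f(\ell+\zeta)\}.$$
Now use (4.14) and $W(r)/k_r\le L$.

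**Part 2: extending $f$.** A central point $z\in J_1$ lies in the span of at least one of the lines $\ell_C(z)$. If $z$ is an outer point of some of them, let $\ell^*(z)$ be one of those with the most points of $J$. Otherwise let $\ell^*(z)$ be any $\ell_C(z)$ whose span contains $z$. Put $\tilde f(z)=\bar f(\ell^*(z))$. Put $\tilde f=f$ on $J$, and $\tilde f=0$ at all remaining points.

For a block $C$, let $Z_C$ be the set of central points $z$ that lie in the span of $\ell_C(z)$. Let $O_C\subseteq Z_C$ consist of those that are outer points of $\ell_C(z)$. We claim that
$$\sum_{z\in Z_C}\{\tilde f(z)-f_C(z)\}^2\le K\mathcal V,\qquad\sum_{z\in O_C}|\ell_C(z)|\,\{\tilde f(z)-f_C(z)\}^2\le K\mathcal V. \tag{4.16}$$
By (4.15), we may replace $f_C(z)$ by $\bar f(\ell_C(z))$. The points of $J$ then contribute at most $\mathcal V$. For $z\in J_1$, the lines $\ell_C(z)$ and $\ell^*(z)$ coincide or lie in one coordinate plane. In the latter case, compare both means with the mean on that plane and use (4.13). In the first sum, a line $\ell$ is used at most $3|\ell|$ times. In the second sum, a line is used at most twice, and $|\ell_C(z)|\le|\ell^*(z)|$. This proves (4.16).

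**Part 3: splitting the flow by blocks.** Put
$$h_C(z)=\sum_{s\text{ supported in }C}\kappa(z;s)F_s(z).$$
By (4.5), $\sum_Ch_C$ equals $-wg$ on $J$ and vanishes elsewhere. Therefore
$$-\sum_Jwfg=\sum_C\sum_zf_C(z)h_C(z)+\sum_C\sum_z\{\tilde f(z)-f_C(z)\}h_C(z). \tag{4.17}$$
We fix $C$ and estimate the two inner sums. In each of them the noncentral points are negligible. By regularity, the central points that contribute lie in $Z_C$.

Summation by parts turns the first sum into
$$-\sum_z\sum_{v\in C}\kappa(z;\chi_v)D_{\chi_v}(z)\,\theta_z(v),\qquad\theta_z(v)=w(z+\chi_v/2)\{f_C(z+\chi_v)-f_C(z)\}.$$
For $z\in Z_C$, the factors $\kappa(z;\chi_v)$ are equal. Extend $\theta_z$ by zero outside $C$. Since $f_C(z)=f_C(z+\chi_q)$, the vector $\theta_z$ satisfies the hypothesis of Lemma 4.6 (iii) with $\gamma=Kw(z)\Gamma(\ell_C(z))$. Here we use $W(r)\ge\Lambda\rho_B/n$ within $C$, and the bound on $\nabla\Psi$.

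So the term of $z$ is at most $Kw(z)\Gamma(\ell_C(z))\sqrt{U(z)}$ in absolute value. By the Cauchy–Schwarz inequality, (4.15), and Lemma 4.10, these terms total at most $KL\sqrt{|J|\mathcal V}$.

We turn to the second sum. For either signed block $S$ of $C$, Lemma 4.6 (iii) gives
$$\Bigl|\sum_{s\in S}F_s(z)-w(z)\sum_{s\in S}D_s(z)\Bigr|\le Kw(z)\sqrt{U(z)}. \tag{4.18}$$
If $z\in Z_C\setminus O_C$, then both signed blocks occur in $h_C(z)$. By (4.18) and (4.6) with $t=-s$,
$$|h_C(z)|\le Kw(z)\bigl\{\sqrt{U(z)}+\sqrt{H(z)}\bigr\}.$$
By (4.16) and Lemma 4.10, these points contribute at most $K\sqrt{|J|\mathcal V}$.

If $z\in O_C$, then exactly one signed block occurs. By (4.18) and Lemma 4.6 (iii), $|h_C(z)|\le KLR_B\,w(z)\sqrt{U(z)}$. These points contribute at most
$$KL\Bigl(R_B\sum_{O_C}wU\Bigr)^{1/2}\Bigl(R_B\sum_{O_C}(\tilde f-f_C)^2\Bigr)^{1/2}. \tag{4.19}$$
The quantity in the first parentheses is at most $K|J|$, by (4.4), Lemma 4.9 with $r=\chi_q$, and Lemma 4.10.

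In the second parentheses, the lines with $|\ell|\ge R_B/L^4$ contribute at most $KL^4\mathcal V$, by (4.16). Shorter lines exist only if $R_B>L^4$, and then $W(\chi_q)\ge R_B/2$. By Lemma 4.4 there are at most $K|J|/(L^4R_B)$ of them, and each contributes at most $8R_B$. Thus (4.19) is at most
$$KL\sqrt{|J|}\,\bigl(L^4\mathcal V+|J|/L^4\bigr)^{1/2}\le KL^3\sqrt{|J|\mathcal V}+K|J|/L.$$
Summing over the blocks in (4.17) proves the lemma. □

By Lemmas 4.11 and 4.12 and the inequality of arithmetic and geometric means,
$$\sum_{x\in J}(f(x)-\bar f(J))^2\le KL^3\sqrt{|J|\mathcal V}+\frac{K|J|}L+\frac{5|J|}m\le KL^6\,\mathcal V+\frac{7|J|}m.$$
This proves Theorem 4.5, and with it Theorems 3.1, 3.4, and 3.5.
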